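# Unraveling Coordination Problems in Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players in a coordination problem are seldom uncertain about only one number. We study global games with a state of any finite dimension, finitely many players and ordered actions, and bounded strategic complementarities at every state. Under continuity and tail conditions, we characterize the vanishing-noise limit of the smallest flat subsidy that guarantees at least a given action at a given state. Payoffs need not be monotone in the state. If some direction of the state raises all incentives at a uniform rate, limiting play is essentially unique and its switching boundaries solve Hamilton–Jacobi equations. The selected equilibrium can then depend on payoffs at remote states. It can even be one that no monotone one-dimensional global game selects.

## 1 Introduction

A firm that considers a network technology is unsure about its quality, about demand, and about the costs of its partners. Firms also differ in which of these they know well. A Planner who subsidizes adoption must predict how such a game will be played. Global games supply a prediction, and Heijmans (2023) uses it to compute the subsidies that induce coordination above a chosen critical state. Like most of the literature, he summarizes all payoff uncertainty in one number that raises everyone's incentive to act.

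This paper asks what a subsidy achieves when the state is a vector. We keep strategic complementarities, which we take to be bounded, and impose continuity and tail conditions on payoffs and noise. Players may be heterogeneous and have many actions. Their errors may be correlated and differently distributed.

With a scalar state, an action spreads from a dominance region along a line. With a vector state, it spreads across a frontier. A player on that frontier cares only about the component of the noise perpendicular to it. Each orientation of the frontier therefore defines its own one-dimensional game, and these games may select different equilibria. Since the orientation is determined in equilibrium, the problem cannot be solved state by state.

Theorem 1 solves it for priors whose logarithm is uniformly continuous, without monotonicity in the state. For a given action, state and subsidy, exactly one of two objects exists. An *unraveling* is a finite chain of balls along which the action spreads to the state. A *holdout* is a family of sets that contains the state and resists contagion along its boundary. As noise vanishes, the smallest subsidy that guarantees the action converges to the level at which holdouts give way to unravelings.

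Theorem 2 assumes that some direction of the state raises all incentives at a uniform rate, as when the state lists each player's stand-alone payoff. It proves limit uniqueness in every dimension, for any positive, bounded, continuous prior. Wherever the grouping and order of the switching boundaries are locally constant, each boundary solves a Hamilton–Jacobi equation.

Two consequences have no counterpart in monotone scalar models. Two games can agree on a whole strip of states, containing both dominance regions, and still select opposite equilibria at its center (Proposition 1). And a two-dimensional game can select an equilibrium that no monotone one-dimensional game selects, whatever its noise (Proposition 2).

*Related literature.*—Carlsson and van Damme (1993) allow a multidimensional state in 2×2 games. They show that an equilibrium is selected if it remains risk dominant along a path to a dominance region. Frankel, Morris and Pauzner (2003) prove limit uniqueness for many players and actions with a scalar state, and show that the selection can depend on the noise. Basteck, Daniëls and Heinemann (2013) show that it does not depend on payoffs at other states.

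The closest paper is Oury (2013). She proves that an equilibrium selected under every one-dimensional noise is also selected in multidimensional games. We also cover games in which the noise matters, and our condition is necessary as well as sufficient. Veiel (2025) studies two-player games with symmetric noise about the entire payoff matrix and ties limit multiplicity to better-response cycles; see also Golden (2026). Sákovics and Steiner (2012), Leister, Zenou and Zhou (2022) and Heijmans (2023) study subsidies with a scalar state.

Our methods come from the study of front propagation. Direction-dependent spreading appears in Weinberger (1982) and Gravner and Griffeath (1993), and limits of threshold dynamics in Ishii, Pires and Souganidis (1999). We use the relaxed limits of Barles and Souganidis (1991), the perturbed test functions of Evans (1989), and the discounting device of Lions, Papanicolaou and Varadhan (1987). Our closest-pair argument is a geometric form of the comparison argument of Crandall and Lions (1983), and holdouts resemble the discriminating domains of Cardaliaguet (1996). The added difficulty here is that every player and action has its own frontier, and these frontiers merge and separate.

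Section 2 gives an example and Section 3 the model. Section 4 states the main results, which Section 5 derives from four lemmas. Section 6 treats special cases and Section 7 concludes. The lemmas and propositions are proved in the Appendix.

## 2 A Simple Example

Three investors sit on a ring, indexed modulo 3. The state is $x=(\xi,\zeta)\in\mathbb R^2$. Given a subsidy $s$, investor $i$ gains
$$f(x)+s-c_i+100\,a_{i+1},\qquad (c_1,c_2,c_3)=(7,70,70),$$
from investing, where $a_{i+1}\in\{0,1\}$ is his neighbor's action. Everyone observes both coordinates with independent centered normal errors. All errors have variance $\varepsilon^2$, except that investor 3's error about $\xi$ has variance $13\varepsilon^2$. We compare
$$f^{\rm I}(x)=\zeta\qquad\text{and}\qquad f^{\rm II}(x)=\zeta-\max\{|\xi|-1,0\}.$$
The two economies coincide on the strip $|\xi|\le1$.

Suppose each investor invests on one side of a line with unit normal $n$, and that the line of investor $i$ is displaced by $\varepsilon t_i$. On his own line, he expects his neighbor to invest with probability $\Phi((t_i-t_{i+1})/\sigma_i)$. Here $\Phi$ is the standard normal distribution function, and $\varepsilon\sigma_i$ is the standard deviation of the difference between their errors in direction $n$.

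The differences $t_i-t_{i+1}$ sum to zero and are otherwise free. For $v=f(x)+s\in(-30,7)$, define
$$D_n(v)=\sum_{i=1}^3\sigma_i\,\Phi^{-1}\!\left(\frac{c_i-v}{100}\right).$$
Displacements can make all three marginal investors strictly prefer to invest if and only if $D_n(v)<0$. They can make all three strictly prefer not to invest if and only if $D_n(v)>0$.

For $n=(0,1)$ the $\sigma_i$ are equal. For $n$ proportional to $(\pm1,1)$ they stand in the ratio $1:2:2$. In these two cases, respectively,
$$\begin{aligned}D_n(-1)&\propto\Phi^{-1}(.08)+2\Phi^{-1}(.71)\approx-0.30,\\ D_n(2)&\propto\Phi^{-1}(.05)+4\Phi^{-1}(.68)\approx0.23.\end{aligned}\tag{1}$$
So for $v\in[-1,2]$, investment advances across a horizontal frontier and retreats across a diagonal one.

In economy I the frontier is horizontal and passes below the origin. In economy II, poor payoffs outside the strip anchor a diagonal frontier that protects the region $\zeta\le|\xi|$. Proposition 1 confirms this reasoning. At the origin, as noise vanishes, everyone invests in economy I under any tax below 1. Nobody invests in economy II under any subsidy below 1.

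## 3 The Game

Each player $i\in\mathscr N=\{1,\dots,N\}$ chooses $a_i\in\{0,\dots,m_i\}$. A *step* is a pair $k=(i,\ell)$ with $1\le\ell\le m_i$, and player $i$ *takes* it if $a_i\ge\ell$. The set of steps is $\mathcal K$. With binary actions, steps are simply players.

The state is $x\in\mathbb R^d$. The *incentive* $u_k(a_{-i}\mid x)$ is the payoff to player $i$ from action $\ell$ minus his payoff from action $\ell-1$. He observes the signal $x_i^\varepsilon=x+\varepsilon\eta_i$. We maintain four assumptions.

**(A1)** Each $u_k$ is nondecreasing in $a_{-i}$. There is a constant $W$ such that $|u_k(a_{-i}\mid x)-u_k(a'_{-i}\mid x)|\le W$ for all $k,a_{-i},a'_{-i},x$.

**(A2)** Each $u_k$ is uniformly continuous in $x$.

**(A3)** The state has a positive, bounded, continuous prior density $g$.

**(A4)** The vector $\eta=(\eta_i)$ is independent of $x$, and $\mathbb E e^{c|\eta_i|}<\infty$ for some $c>0$. For $i\ne j$ and every unit vector $n$, the variable $n\cdot(\eta_j-\eta_i)$ has no atoms.

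The Planner publicly offers $s\in\mathbb R$ for each step taken. We call the resulting game $\Gamma^\varepsilon(s)$. Any personalized subsidy scheme can be included in the incentives $u_k$, in which case $s$ is a flat supplement to it. The solution concept is iterated elimination of strictly dominated strategies, applied signal by signal.

### 3.1 Concepts and notation

We write $B(x,r)$ for an open ball and $\eta_k$ for the noise of the owner of step $k$. A *family* is a collection $Z=(Z_k)_{k\in\mathcal K}$ of subsets of $\mathbb R^d$.

*Gains.* Given a possibly random set $R\subseteq\mathcal K$, let $a_j(R)$ be the number of steps of player $j$ in $R$. For $k=(i,\ell)$ define
$$G_k(R\mid x,s)=\max_{b\ge\ell}\ \min_{b'<\ell}\ \sum_{q=b'+1}^{b}\Big(\mathbb E\,u_{(i,q)}(a_{-i}(R)\mid x)+s\Big).\tag{2}$$
This is the payoff from the best action that takes step $k$, less the payoff from the best action that does not. With binary actions it is the expected incentive plus the subsidy.

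The gain is nondecreasing in $R$ and depends only on the opponents' steps in $R$. It rises by at least $\delta$ when $s$ rises by $\delta$. By (A1) and (A2), it is uniformly continuous in $x$ and the law of $R$.

*Contagion.* Fix a unit vector $n$ and disjoint sets of steps $L$ and $S\neq\emptyset$. Suppose the steps in $L$ are always taken, each $l\in S$ is taken when its owner's signal exceeds $\varepsilon t_l$ in direction $n$, and no other step is taken. Under a flat prior, the marginal type for step $k\in S$ faces
$$R_k(t,n)=L\cup\{l\in S:\ t_k+n\cdot(\eta_l-\eta_k)>t_l\}.$$
Define
$$V(S,L\mid x,n,s)=\sup_{t\in\mathbb R^S}\min_{k\in S}G_k(R_k(t,n)\mid x,s),$$
$$\overline V(S,L\mid x,n,s)=\inf_{t\in\mathbb R^S}\max_{k\in S}G_k(R_k(t,n)\mid x,s).$$
If $V>0$, some thresholds make every marginal type in $S$ strictly willing to take his step. We then call $S$ *contagious from direction $n$, given $L$*. If $\overline V<0$, some thresholds make every marginal type strictly unwilling. Both numbers depend only on payoffs at $x$ and on the noise projected on $n$. We omit arguments that are held fixed.

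## 4 Critical Subsidies

### 4.1 The Planner's Problem

The Planner cannot choose among equilibria. To guarantee step $k$ at signal $x$, she needs the subsidy
$$\overline s^{\,\varepsilon}_k(x)=\inf\{s:\text{every surviving strategy in }\Gamma^\varepsilon(s)\text{ takes }k\text{ at }x\}.$$
Define $\underline s^{\,\varepsilon}_k(x)\le\overline s^{\,\varepsilon}_k(x)$ in the same way, with "some" in place of "every". Between these two subsidies, play is indeterminate. We characterize their limits using three objects, none of which involves $\varepsilon$ or the prior.

*Unravelings.* Consider a finite sequence of pairs $(B_m,S_m)$, where $B_m$ is an open ball with center $c_m$ and $S_m\subseteq\mathcal K$. Stage $m$ *secures* the steps $S_m$ on $B_m$. Let $L_m(x)$ be the set of steps secured at $x$ before stage $m$. The sequence is an *unraveling at $s$* if each stage satisfies one of the following conditions.

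- **(U1)** $G_k(L_m(x)\mid x,s)>0$ for all $k\in S_m$ and $x\in B_m$.
- **(U2)** $S_m\subseteq L_m(c_m)$, and every $x\in B_m$ with $S_m\not\subseteq L_m(x)$ satisfies
$$V\Big(S_m\setminus L_m(x),\,L_m(x)\ \Big|\ x,\tfrac{c_m-x}{|c_m-x|},s\Big)>0.$$

Under (U1), the steps are dominant given what has been secured. Under (U2), they spread outward from the center of the ball.

*Holdouts.* Let $Z$ be a family of closed sets, where $Z_k$ is read as the region in which step $k$ is refused. Put $L_Z(x)=\{k:x\notin Z_k\}$. The family is a *holdout at $s$* if both of the following hold.

- **(H1)** $G_k(L_Z(x)\mid x,s)\le0$ whenever $x\in Z_k$.
- **(H2)** $V(S,L_Z(x)\mid x,n,s)\le0$ whenever $x\in\bigcap_{k\in S}Z_k$ and some ball $B(x+rn,r)$ misses $\bigcup_{k\in S}Z_k$.

*Strongholds.* These are the mirror image. Let $Y$ be a family of closed sets, where $Y_k$ is read as the region in which step $k$ is taken. Put $M_Y(x)=\{k:x\in Y_k\}$. The family is a *stronghold at $s$* if both of the following hold.

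- **(S1)** $G_k(M_Y(x)\mid x,s)\ge0$ whenever $x\in Y_k$.
- **(S2)** $\overline V(S,M_Y(x)\setminus S\mid x,n,s)\ge0$ whenever $x\in\bigcap_{k\in S}Y_k$ and some ball $B(x-rn,r)$ misses $\bigcup_{k\in S}Y_k$.

Raising $s$ preserves unravelings and strongholds. Lowering it preserves holdouts.

### 4.2 Unique Implementation

**Theorem 1.** *Assume (A1)–(A4).*

*(i) For every $s$, $k$ and $x$, exactly one of the following holds: some unraveling at $s$ secures $k$ at $x$, or some holdout $Z$ at $s$ has $x\in Z_k$. Hence*
$$\begin{aligned}s_k^*(x)&:=\inf\{s:\text{some unraveling at }s\text{ secures }k\text{ at }x\}\\&\phantom{:}=\sup\{s:\text{some holdout at }s\text{ has }x\in Z_k\}.\end{aligned}\tag{$*$}$$

*(ii) If $\log g$ is uniformly continuous, then $s_k^*$ is finite and continuous, and $\overline s^{\,\varepsilon}_k\to s_k^*$ uniformly on compact sets as $\varepsilon\to0$.*

The condition in (ii) admits priors with exponential or polynomial tails, but not normal priors. It can be dropped under the following monotonicity assumption.

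**(M)** There is a vector $e$ such that $u_k(a_{-i}\mid x+\tau e)\ge u_k(a_{-i}\mid x)+\tau$ for all $k,a_{-i},x$ and all $\tau\ge0$.

Under (M) we use orthonormal coordinates $x=(\xi,\zeta)\in\mathbb R^{d-1}\times\mathbb R$ in which $e$ points along the $\zeta$-axis. Write $\nu(p)=(-p,1)/\sqrt{1+|p|^2}$ for the upward normal to a graph with gradient $p$.

**Theorem 2.** *Assume (A1)–(A4) and (M).*

*(i) Both $\underline s^{\,\varepsilon}_k$ and $\overline s^{\,\varepsilon}_k$ converge to $s_k^*$ uniformly on compact sets.*

*(ii) For each $s$ there is exactly one vector of continuous functions $(h_k)$ such that the sets $\{\zeta\le h_k(\xi)\}$ form a holdout and the sets $\{\zeta\ge h_k(\xi)\}$ form a stronghold. On any compact set disjoint from the graph of $h_k$, for small $\varepsilon$, every surviving strategy takes step $k$ above the graph and refuses it below.*

*(iii) Suppose that on an open set $O\subseteq\mathbb R^{d-1}$ we have $h_k=h$ for $k\in S$, $h_k<h$ for $k\in L$, and $h_k>h$ for all other $k$. Then $h$ is a viscosity solution on $O$ of*
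$$V\big(S,L\mid(\xi,h(\xi)),\,\nu(Dh(\xi)),\,s\big)=0.\tag{3}$$

The term viscosity solution has its usual meaning. For a twice continuously differentiable $\varphi$, replace $Dh$ by $D\varphi$ in (3). The left side must then be nonpositive at local maxima of $h-\varphi$ and nonnegative at local minima. When $d=1$, equation (3) reads $V(S,L\mid h,1,s)=0$.

## 5 Analysis

We first establish properties of $V$ and $\overline V$. We then show that limits of equilibria are holdouts and strongholds. The main step shows that a stronghold cannot lie at a small positive distance from a holdout at a higher subsidy. Both theorems follow from this.

### 5.1 Monotonicities

It helps to work slightly more generally. A *gain system* is a collection of functions $G_k(R\mid x)$ that are continuous in $x$ and the law of $R$, nondecreasing in $R$, and dependent only on the opponents' steps in $R$. Formula (2) gives one for each $s$. The definitions of $V$, $\overline V$, holdouts and strongholds apply to any gain system.

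By (A4), $G_k(R_k(t,n)\mid x)$ is continuous in $(t,n,x)$. In particular, $V>0$ is an open condition on $(x,n)$.

The *mirror* of $G$ is the gain system $\hat G_k(R\mid x)=-G_k(\mathcal K\setminus R\mid x)$. Put $\hat L=\mathcal K\setminus(L\cup S)$. Replacing $t$ by $-t$, and using that ties between opponents have probability zero, gives
$$V_{\hat G}(S,\hat L\mid x,-n)=-\overline V_G(S,L\mid x,n).\tag{4}$$
The same identity holds with $V$ and $\overline V$ exchanged. Thus the strongholds of $G$ are exactly the holdouts of $\hat G$.

**Lemma 1.** *Fix a gain system, $x$, $n$, $S$ and $L$.*

*(i) If $\emptyset\ne S'\subseteq S$, and $L'\supseteq L\cup(S\setminus S')$ is disjoint from $S'$, then $V(S',L')\ge V(S,L)$.*

*(ii) Some nonempty $S'\subseteq S$ has $V(S',L)\ge\overline V(S,L)$.*

*(iii) Some nonempty $S'\subseteq S$ has $\overline V(S',L\cup(S\setminus S'))\le V(S,L)$.*

Part (ii) says that if a coalition cannot retreat as a whole, then part of it can hold its ground without help from the rest.

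**Lemma 2.** *Fix $s$, and let $Z_k^*$ be the set of states at which no unraveling secures $k$. Then $Z^*$ is a holdout, and it contains every holdout.*

Lemma 2 proves Theorem 1(i).

### 5.2 Strategies and Their Limits

A family $\Omega$ of Borel sets describes the strategies under which the steps $\{l:\text{the owner of }l\text{ has a signal in }\Omega_l\}$ are taken. Let $G_k^\varepsilon(\Omega\mid x,s)$ be the gain against these strategies in $\Gamma^\varepsilon(s)$ at signal $x$. It is given by (2), with expectations over the state and the opponents' signals. Appendix A shows that
$$G_k^\varepsilon(\Omega\mid x,s)=G_k\big(\{l:x+\varepsilon(\eta_l-\eta_k)\in\Omega_l\}\mid x,s\big)+o(1).\tag{5}$$
The error is uniform in $\Omega$, in $s$, and in $x$ on bounded sets. It is uniform over all $x$ if $\log g$ is uniformly continuous.

Set $\Omega_k^0=\emptyset$ and $\Omega_k^{q+1}=\{x:G_k^\varepsilon(\Omega^q\mid x,s)>0\}$. These sets increase in $q$ and in $s$. By dominated convergence, their unions satisfy
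$$\Omega_k^\infty=\{x:G_k^\varepsilon(\Omega^\infty\mid x,s)>0\}.\tag{6}$$
As in Milgrom and Roberts (1990), complementarities imply that every strategy surviving $q$ rounds takes $k$ on $\Omega_k^q$. By (6), $\Omega^\infty$ is an equilibrium. It is therefore the lowest surviving profile. Symmetrically, there is a highest surviving profile, and it too is an equilibrium.

Call a family $Y$ *self-supporting* in $\Gamma^\varepsilon(s)$ if $G_k^\varepsilon(Y\mid x,s)\ge0$ for all $k$ and all $x\in Y_k$. Each $\Omega^q$ is self-supporting, and so is the highest equilibrium.

The *upper limit* of a sequence of sets consists of all limits of points chosen from them along subsequences. It is closed.

**Lemma 3.** *Let gain systems $G^m$ converge to $G$ uniformly on bounded sets, and let families $Z^m$ have upper limit $Z$. Suppose that either*

*(a) each $Z^m$ is a holdout for $G^m$; or*

*(b) the $Z^m$ are Borel, $\varepsilon_m\downarrow0$, and*
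$$G_k^m\big(\{l:x+\varepsilon_m(\eta_l-\eta_k)\notin Z_l^m\}\mid x\big)\le o(1)$$
*uniformly over $x\in Z_k^m$ in bounded sets.*

*Then $Z$ is a holdout for $G$.*

Applied to the mirror system, the lemma shows that upper limits of strongholds are strongholds. By (5), so are upper limits of self-supporting families as $\varepsilon\to0$.

Define the distance between two families by $\rho(Y,Z)=\min_k\operatorname{dist}(Y_k,Z_k)$, where the distance to an empty set is infinite. Given $s<s'$, put $\delta=\min\{s'-s,1/2\}$ and choose $r>0$ so that
$$|G_k(R\mid x,s)-G_k(R\mid x',s)|\le\delta/2\quad\text{for all }k,\ R\text{ and }|x-x'|\le r.\tag{7}$$

**Lemma 4.** *Let $Z$ be a holdout at $s'$. Suppose that either*

*(a) each $Y^m$ is a stronghold at $s$; or*

*(b) $\log g$ is uniformly continuous, $\varepsilon_m\downarrow0$, and $Y^m$ is self-supporting in $\Gamma^{\varepsilon_m}(s)$.*

*Then $\rho(Y^m,Z)$ has no limit point in $(0,r]$.*

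The reason is that the two frontiers are parallel at a closest pair of points. They face the same projected noise and nearly the same payoffs. A coalition that holds its ground at subsidy $s$ on one frontier must then advance at subsidy $s'$ on the other.

### 5.3 Characterization and Uniqueness

Fix sequences $x_m\to x$ and $\varepsilon_m\downarrow0$. Suppose $\overline s^{\,\varepsilon_m}_k(x_m)>s$ along a subsequence. Then $x_m\notin\Omega_k^\infty$ in $\Gamma^{\varepsilon_m}(s)$. By (5), (6) and Lemma 3, the upper limits of the complements of the sets $\Omega_l^\infty$ form a holdout at $s$, and its $k$th set contains $x$. This argument and its mirror image give
$$s_{*k}(x)\le\liminf_m\underline s^{\,\varepsilon_m}_k(x_m)\le\limsup_m\overline s^{\,\varepsilon_m}_k(x_m)\le s_k^*(x),\tag{8}$$
where $s_{*k}(x)=\inf\{s:\text{some stronghold at }s\text{ has }x\in Y_k\}$. The middle terms are finite, because large subsidies or taxes make an extreme action dominant near $x$.

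We will use a standard fact. If functions converge along all sequences $x_m\to x$ and $\varepsilon_m\downarrow0$, then their limit is continuous and convergence is uniform on compact sets.

**Proof of Theorem 1(ii).** Let $s<s_k^*(x)$. Choose $s'>s$ and a holdout $Z$ at $s'$ with $x\in Z_k$, and take $\delta$ and $r$ as in (7). We claim that, for small $\varepsilon$, every iterate in $\Gamma^\varepsilon(s)$ satisfies $\rho(\Omega^q,Z)\ge r/2$.

Suppose this fails along a sequence of noise levels tending to zero. At the $m$th level, let $Y^m$ be the last iterate whose distance from $Z$ is at least $r/2$. It exists because $\rho(\Omega^0,Z)=\infty$. Since $Y^m$ is self-supporting, Lemma 4 gives $\rho(Y^m,Z)>r$ for large $m$.

The next iterate is closer than $r/2$ to $Z$. So there are a step $l$, a point $z\in Z_l$, and a signal $y$ with $|y-z|<r/2$ at which the gain from $l$ against $Y^m$ is positive. For every step $l'\notin L_Z(z)$, the set $Y_{l'}^m$ misses $B(z,r)$, and hence misses $B(y,r/2)$. At signal $y$, therefore, the opponents' steps lie in $L_Z(z)$ with probability tending to one. By (5), (7) and (H1), the gain is at most
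$$G_l(L_Z(z)\mid y,s)+o(1)\le G_l(L_Z(z)\mid z,s')-\delta/2+o(1)\le-\delta/2+o(1).$$
This contradiction proves the claim.

The claim implies $\overline s^{\,\varepsilon_m}_k(x_m)\ge s$ for large $m$. Letting $s\uparrow s_k^*(x)$ and using (8) completes the proof. ∎

**Proof of Theorem 2.** (i) By (8), it suffices to show $s_k^*(x)\le s_{*k}(x)$. Suppose not. Then there are $s<s'$, a stronghold $Y$ at $s$, and a holdout $Z$ at $s'$ with $x\in Y_k\cap Z_k$.

By (M), $Y+\tau e$ is a stronghold at $s$ for each $\tau\ge0$. The function $\tau\mapsto\rho(Y+\tau e,Z)$ is continuous and vanishes at $\tau=0$. Every $y\in Y_l+\tau e$ has $G_l(\mathcal K\mid y,s)\ge\tau$, by (S1) and (M). Every $z\in Z_l$ has $G_l(\mathcal K\mid z,s)\le|\mathcal K|W$, by (H1) and (A1). Uniform continuity therefore makes the distance positive once $\tau>|\mathcal K|W$. So it lies in $(0,r]$ for some $\tau$. This contradicts Lemma 4(a), applied to a constant sequence.

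(ii) If $Z$ is a holdout at $s$ and $\tau\geq 0$, then $Z-\tau e$ is a holdout at $s+\tau$. Hence $s_k^*(x-\tau e)\ge s_k^*(x)+\tau$. Since $s_k^*$ is continuous, the equation $s_k^*(\xi,\zeta)=s$ has a unique solution $\zeta=h_k(\xi)$, and $h_k$ is continuous. The statement about surviving strategies follows from (i).

In particular, the sets $\{\zeta\le h_k(\xi)\}$ are the upper limits of the sets where the lowest equilibrium refuses a step. The sets $\{\zeta\ge h_k(\xi)\}$ are the upper limits of the sets where the highest equilibrium takes it. By Lemma 3, they form a holdout and a stronghold. If $(h_k')$ has the same property, then $s_k^*\ge s\ge s_{*k}=s_k^*$ on the graph of $h_k'$. So $h_k'=h_k$.

(iii) Write $x=(\xi,h(\xi))$ and $n=\nu(D\varphi(\xi))$. If $h-\varphi$ has a local maximum at $\xi$, a small ball $B(x+rn,r)$ lies above the graph of $h$. Then (H2) gives $V(S,L)\le0$.

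At a local minimum, a small ball $B(x-rn,r)$ lies below the graph. Then (S2) gives $\overline V(S',L\cup(S\setminus S'))\ge0$ for every nonempty $S'\subseteq S$. Lemma 1(iii) yields $V(S,L)\ge0$. ∎

### 5.4 Discussion

First, the Planner can certify a subsidy without solving $\Gamma^\varepsilon(s)$. Any unraveling bounds $s_k^*(x)$ from above, and any holdout bounds it from below. By Theorem 1(i), there is no gap between the best bounds.

Second, the theorem shows why dimension is harmless in 2×2 games. There the marginal types can be given beliefs $q$ and $1-q$ for any $q\in(0,1)$, whatever the direction $n$. In a coordination game, contagion then amounts to risk dominance, and a chain of balls reduces to the path of Carlsson and van Damme.

Third, critical subsidies are stable. Raising each incentive by amounts in $[0,\delta]$ yields gains between $G_k(\cdot\mid x,s)$ and $G_k(\cdot\mid x,s+\delta)$. By ($*$), this lowers each $s_k^*$ by an amount in $[0,\delta]$.

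## 6 Special Cases and Extensions

### 6.1 Remote Payoffs

**Proposition 1.** *In the example of Section 2, every investor has $s_i^*(0)\le-1$ in economy I and $s_i^*(0)\ge1$ in economy II.*

Both economies satisfy (M), so limiting play is unique in each. A Planner who knows the noise, and all payoffs on the strip $|\xi|\le1$, still cannot tell whether any subsidy is needed at the origin.

### 6.2 Selections That Need Two Dimensions

Say that a game satisfying (M) *selects* the profile $a$ at $x$ if $s_k^*(x)<0$ for the steps taken in $a$ and $s_k^*(x)>0$ for all other steps. By Theorem 2, $a$ is then the only surviving profile near $x$ when $s=0$ and noise is small.

**Proposition 2.** *There are a complete information game with three players and three actions, and an equilibrium $a$ of it, with the following properties. Some global game with $d=2$ that satisfies (A1)–(A4) and (M) selects $a$ at a state with these payoffs. No such global game with $d=1$ does.*

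In one dimension, all frontiers face the same noise. In two, different steps can have frontiers with different slopes. Checking a prediction against every scalar noise distribution therefore need not reveal all outcomes that global games can select.

### 6.3 When One Dimension Suffices

**Proposition 3.** *Assume (M). Suppose there is a random vector $\eta^0\in\mathbb R^N$ such that, for every unit vector $n$, $(n\cdot\eta_i)_i$ is distributed as a positive multiple of $\eta^0$. Then $h_k(\xi)$ is the limiting threshold of the one-dimensional game with incentives $u_k(\cdot\mid(\xi,\cdot))$ and noise $\eta^0$.*

The hypothesis holds for independent centered normal errors with proportional, nonsingular covariance matrices. It fails in Section 2 because the investors differ in which coordinate they know relatively well.

### 6.4 Subsidies Based on Uniform Beliefs

Consider binary actions with incentives $f(x)+w_i(\sum_{j\ne i}a_j)-c_i+\tilde s_i$. Here $f$ is uniformly continuous, $w_i$ is nondecreasing, and
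$$\tilde s_i=c_i-\tilde v-\frac1N\sum_{q=0}^{N-1}w_i(q)$$
is the subsidy of Heijmans (2023) for a critical value $\tilde v$ of the fundamental. There is no further supplement.

**Proposition 4.** *Let the $\eta_i$ be independent and identically distributed. Suppose $x$ lies in a connected component of $\{f>\tilde v\}$ that contains a state where action 1 is strictly dominant for everyone. Then only action 1 survives at signal $x$ for small $\varepsilon$. The symmetric statement holds for action 0 on $\{f<\tilde v\}$.*

With identically distributed errors, this scheme makes coordination contagious from every direction at once. Given such a connection to a dominance region, the shape of the frontier does not matter.

## 7 Concluding Remarks

When the state is a vector, whether coordination spreads depends on the direction from which it arrives. Unravelings and holdouts account for this exactly in the vanishing-noise limit. Under (M), the limit uniqueness of the scalar theory carries over, but the selection is no longer determined state by state.

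Our results concern limits and do not assert exact uniqueness at positive noise. They require complementarities at every state. They also evaluate a given personalized scheme, through the flat supplement it needs, and do not identify the cheapest one. That problem remains open.

## Appendix A. Beliefs When Noise Is Small

We prove (5). Let $\omega$ be a common modulus of continuity of the incentives, and also of $\log g$ if that function is uniformly continuous. On $\mathbb R^d$ we may take $\omega(r)\le C(1+r)$.

Given signal $x$, player $i$'s posterior on $\eta$ has density $\lambda/\mathbb E\lambda$ with respect to its prior law, where $\lambda=g(x-\varepsilon\eta_i)/g(x)$. The state is $x-\varepsilon\eta_i$, and player $j$'s signal is $x+\varepsilon(\eta_j-\eta_i)$. Replace the state by $x$ and the posterior by the prior law of $\eta$. For any strategies, this changes an expected incentive by at most
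$$\frac{\mathbb E[\lambda\,\omega(\varepsilon|\eta_i|)]}{\mathbb E\lambda}+W\,\mathbb E\left|\frac{\lambda}{\mathbb E\lambda}-1\right|.$$

For $x$ in a bounded set, $\lambda$ is bounded by a constant, and $\sup_x|\lambda-1|\to0$ for each $\eta_i$. The bound therefore vanishes uniformly, by dominated convergence. If $\log g$ is uniformly continuous, then $|\log\lambda|\le\omega(\varepsilon|\eta_i|)$ for all $x$. The exponential moment in (A4) then gives the same conclusion uniformly on $\mathbb R^d$. Since (2) is Lipschitz in the expected incentives, (5) follows. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** (i) Restrict any $t\in\mathbb R^S$ to $S'$. For $k\in S'$, the set $R_k$ formed from $(S',L')$ contains the one formed from $(S,L)$.

(ii) Write $\psi_k(t)=G_k(R_k(t,n)\mid x)$. The map $\psi$ is continuous and bounded, and it is unchanged when a constant is added to all coordinates of $t$. For $\gamma>0$, Brouwer's theorem gives $t^\gamma$ with $\psi(t^\gamma)=-\gamma t^\gamma$. Put $\tau_k^\gamma=t_k^\gamma-\min_lt_l^\gamma$. Then
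$$\psi_k(\tau^\gamma)=\max_l\psi_l(\tau^\gamma)-\gamma\tau_k^\gamma\ge\overline V(S,L)-\gamma\tau_k^\gamma.$$
Along a sequence $\gamma\to0$, let $\tau^\gamma\to\tau\in[0,\infty]^S$. The set $S'=\{k:\tau_k<\infty\}$ is nonempty. For $k\in S'$, the probability that $R_k$ contains a step of $S\setminus S'$ tends to zero. In the limit, the thresholds $(\tau_k)_{k\in S'}$ thus give each member of $S'$ a gain of at least $\overline V(S,L)$ in the problem $(S',L)$.

(iii) Apply (ii) to the mirror system and use (4). ∎

**Proof of Lemma 2.** *Every holdout $Z$ is contained in $Z^*$.* Fix an unraveling and suppose inductively that $L_m(x)\subseteq L_Z(x)$ for all $x$. We must show that $B_m$ misses the closed set $F=\bigcup_{k\in S_m}Z_k$. Under (U1), this follows from (H1).

Under (U2), $c_m\notin F$. Suppose $B_m$ meets $F$, and let $x\in B_m$ be a point of $F$ nearest to $c_m$. The set $S=S_m\setminus L_Z(x)$ is nonempty, and the ball $B(c_m,|c_m-x|)$ misses $F$. So (H2) gives $V(S,L_Z(x))\le0$ in the direction of $c_m-x$. But (U2) and Lemma 1(i) make this number positive.

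*$Z^*$ is a holdout.* Its sets are closed. By monotonicity of the gains and Lemma 1(i), a concatenation of unravelings is an unraveling. Hence, given compact subsets of the complements of the sets $Z_k^*$, a single unraveling secures the corresponding steps on all of them.

Fix $x$ and put $L=L_{Z^*}(x)$. Suppose (H1) fails at $x$ for step $k$. Secure $L$ near $x$, and append a stage (U1) for $k$ on a small ball around $x$. This contradicts $x\in Z_k^*$.

Suppose (H2) fails at $x$ for $S$ and a ball $B(x+2rn,2r)$. Put $c=x+rn$. Choose $\gamma\in(0,r)$ so that, on the closed ball $\overline B(x,\gamma)$, the steps $L$ can be secured and $S$ is contagious from the direction of $c$, given $L$. The compact set $\overline B(c,r)\setminus B(x,\gamma)$ lies inside $B(x+2rn,2r)$. So does $C=\overline B(c,r')\setminus B(x,\gamma)$, for some $r'>r$.

Take an unraveling that secures $S$ on $C$ and $L$ on $\overline B(x,\gamma)$. By Lemma 1(i), the additional stage $(B(c,r'),S)$ satisfies (U2). It secures $S$ at $x$, a contradiction. ∎

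**Proof of Lemma 3.** Fix $x$ and put $L=L_Z(x)$. Some neighborhood of $x$ misses $Z_l^m$ for all $l\in L$ and all large $m$.

*(H1).* Let $x_m\in Z_k^m$ tend to $x$ along a subsequence. In case (a), $L_{Z^m}(x_m)\supseteq L$ for large $m$. In case (b), the random set in the hypothesis contains $L$ with probability tending to one. In both cases, monotonicity and continuity give $G_k(L\mid x)\le0$.

*(H2).* Let $x\in\bigcap_{k\in S}Z_k$, and let $B(x+2rn,2r)$ miss $\bigcup_{k\in S}Z_k$. Then $x$ is the unique point of this union nearest to $c=x+rn$. Fix $t\in\mathbb R^S$. We must find $k\in S$ with $G_k(R_k(t,n)\mid x)\le0$.

Pass to a subsequence along which $\bigcup_{l\in S}Z_l^m$ has points tending to $x$. In case (a), set $\varepsilon_m=0$. Choose $k\in S$ and $x_m\in Z_k^m$ that attain, to within $\varepsilon_m^2$, the infimum
$$I_m=\inf\{|y-c|+\varepsilon_mt_l:\ l\in S,\ y\in Z_l^m\}.$$
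This is possible in case (a) because the sets are closed. Along a further subsequence, $k$ is constant. Since $I_m\le r+o(1)$, uniqueness of the nearest point gives $x_m\to x$. Hence $n_m=(c-x_m)/|c-x_m|\to n$.

In case (a), let $S_m=\{l\in S:x_m\in Z_l^m\}$. The ball $B(c,|c-x_m|)$ misses $Z_l^m$ for every $l\in S$. For large $m$ we also have $L_{Z^m}(x_m)\supseteq L\cup(S\setminus S_m)$. By (H2) for $Z^m$ and Lemma 1(i),
$$\min_{l\in S}G_l^m(R_l(t,n_m)\mid x_m)\le V_{G^m}(S,L\mid x_m,n_m)\le0.$$
Letting $m\to\infty$ gives the conclusion.

In case (b), fix a realization of $\eta$ and write $\Delta_l=\eta_l-\eta_k$. For $l\in S$, a first-order expansion gives
$$|x_m+\varepsilon_m\Delta_l-c|+\varepsilon_mt_l=I_m-\varepsilon_m\,(t_k+n\cdot\Delta_l-t_l)+o(\varepsilon_m).$$
If $t_k+n\cdot\Delta_l>t_l$, the right side is eventually below $I_m$, so $x_m+\varepsilon_m\Delta_l\notin Z_l^m$. The same exclusion eventually holds for $l\in L$. Thus the random set in the hypothesis, evaluated at $x_m$, contains $R_k(t,n)$ with probability tending to one. It follows that $G_k(R_k(t,n)\mid x)\le0$. ∎

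**Proof of Lemma 4.** Suppose $\rho(Y^m,Z)\to\rho\in(0,r]$ along a subsequence.

*Step 1: attaining the distance.* Let $\tilde G$ be $G(\cdot\mid\cdot,s)$ truncated to $[-1,1]$. If $\tilde G_k+\delta>0$, then the corresponding gain at $s'$ is positive. So $Z$ is a holdout for $\tilde G+\delta$. Truncation also preserves the conditions satisfied by $Y^m$.

Along a subsequence, choose a fixed step $k$ and points $y_m\in Y_k^m$, $z_m\in Z_k$ with $|y_m-z_m|\to\rho$. Translate the state space by $-z_m$. By the Arzelà–Ascoli theorem, the translates of $\tilde G$ converge along a subsequence, uniformly on bounded sets, to a gain system $H$. It inherits the bound (7).

Every sequence of subsets of $\mathbb R^d$ has a subsequence that converges in the sense of Kuratowski, meaning that each point of the upper limit is approached along the entire subsequence. So we may assume that $Y^m-z_m\to Y$ and $Z-z_m\to Z'$ in this sense. Then $\rho(Y,Z')=\rho$, and this distance is attained at the origin and a limit point of $y_m-z_m$.

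By Lemma 3, $Z'$ is a holdout for $H+\delta$ and $Y$ is a stronghold for $H$. In case (b), this uses that the error in (5) is uniform on all of $\mathbb R^d$.

*Step 2: the closest pair.* Let $y\in Y_k$ and $z\in Z_k'$ satisfy $|y-z|=\rho$. Put
$$n=\frac{y-z}{\rho},\qquad M=M_Y(y),\qquad L=L_{Z'}(z),\qquad S=M\setminus L.$$
Then $k\in S$ and $M\setminus S\subseteq L$. For each $l\in S$ we have $y\in Y_l$ and $z\in Z_l'$. Hence $B(z,\rho)$ misses $Y_l$, and $B(y,\rho)$ misses $Z_l'$.

Condition (S2) at $y$ gives $\overline V_H(S,M\setminus S\mid y,n)\ge0$. By Lemma 1(ii) and then Lemma 1(i), some nonempty $S'\subseteq S$ has $V_H(S',L\mid y,n)\ge0$. By (7),
$$V_H(S',L\mid z,n)\ge-\delta/2.$$
But (H2) at $z$ gives $V_H(S',L\mid z,n)+\delta\le0$, a contradiction. ∎

**Proof of Proposition 1.** In economy I, the sets $Y_i=\{\zeta\ge0\}$ form a stronghold at $s=-1$. Condition (S1) holds because $99>c_i$. Condition (S2) applies only at $\zeta=0$, with $n=(0,1)$. For the whole ring, it follows from $D_n(-1)<0$ in (1). In a smaller coalition, some member's neighbor invests for sure, so that member's gain is positive. By the proof of Theorem 2(i), $s_i^*(0)=s_{*i}(0)\le-1$.

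In economy II, the sets $Z_i=\{\zeta\le|\xi|\}$ form a holdout at $s=1$. On them $v=f^{\rm II}+1\le2$, which gives (H1). A ball in the complement cannot touch the vertex, so (H2) applies only with $n$ proportional to $(\pm1,1)$ and $v\in[1,2]$. For the whole ring, it follows from $D_n(v)\ge D_n(2)>0$. In a smaller coalition, some member's neighbor never invests, so that member's gain is negative. Hence $s_i^*(0)\ge1$. ∎

**Proof of Proposition 2.** Keep the noise and costs of Section 2, let $a_i\in\{0,1,2\}$, and set
$$u_{(i,1)}=f^{\rm I}(x)-c_i+100\cdot\mathbf 1\{a_{i+1}\ge1\},$$
$$u_{(i,2)}=f^{\rm II}(x)+\tfrac12-c_i+100\cdot\mathbf 1\{a_{i+1}=2\}.$$
Without the term $\frac12$ we would have $u_{(i,2)}\le u_{(i,1)}$ everywhere. The lowest best response would then take each step exactly when its own expected incentive, including the subsidy, is positive. The iteration $\Omega^q$ would split into those of economies I and II.

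Restoring the term $\frac12$ lowers each critical subsidy by an amount in $[0,\frac12]$ (Section 5.4). By Proposition 1, $s_{(i,1)}^*(0)\le-1$ and $s_{(i,2)}^*(0)\ge\frac12$. So $a=(1,1,1)$ is selected at the origin.

Now suppose a game with $d=1$ selects $a$ at a state with the same payoffs. Call this state $0$, and orient the line so that $e>0$. At $s=0$ the limiting thresholds satisfy $h_{(i,1)}<0<h_{(i,2)}$. Let $S_1$ and $S_2$ be the sets of first and second steps.

Let $S\subseteq S_1$ be the set of steps with the lowest threshold. By (3) and (M), $V(S,\emptyset\mid0,1,0)>0$. When nobody takes a second step, $u_{(i,2)}<0$ at state $0$, so the gain from a first step is its expected incentive. This can be positive only if the neighbor's first step is in $S$. Hence $S=S_1$, and some $t$ satisfies
$$100\Pr(t_i+\eta_{i+1}-\eta_i>t_{i+1})>c_i\quad\text{for all }i.$$
When everybody takes the first step, $u_{(i,1)}>0$ at state $0$, so the gain from a second step is its expected incentive. The same $t$ therefore shows that $V(S_2,S_1\mid0,1,0)>0$.

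Let $S'\subseteq S_2$ be the set of steps with the highest threshold $h'>0$. By Lemma 1(i) and (M), $V(S',\mathcal K\setminus S'\mid h',1,0)>0$. This contradicts (3). ∎

**Proof of Proposition 3.** Rescaling $t$ shows that, for every $n$, the values $V$ and $\overline V$ equal those of the one-dimensional game in direction $+1$. Let $h_k^0(\xi)$ be the thresholds of that game. If the incentives on two lines differ by at most $\delta$, then so do their critical subsidies, and their thresholds differ by at most $\delta|e|$. Thus $h_k^0$ is continuous.

The sets $\{\zeta\le h_k^0(\xi)\}$ satisfy (H1) because they do so on each line. A point at which (H2) applies for $S$ is a boundary point of the sets indexed by $S$, so it lies on the graph of $h_k^0$ for every $k\in S$. Hence (H2) follows from its one-dimensional counterpart. Likewise, the sets $\{\zeta\ge h_k^0(\xi)\}$ form a stronghold. Theorem 2(ii) gives $h_k=h_k^0$. ∎

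**Proof of Proposition 4.** At $t=0$, the number of opponents $j$ with $n\cdot\eta_j>n\cdot\eta_i$ is uniform on $\{0,\dots,N-1\}$. So at every state $x'$ and for every $n$,
$$V(\mathscr N,\emptyset\mid x',n,s)\ge f(x')-\tilde v+s.$$
Join $x$ to a dominance state $x_0$ by a path in $\{f>\tilde v\}$. Choose $s<0$ so close to zero that action 1 remains strictly dominant at $x_0$ and the path lies in one component $U$ of $\{f+s>\tilde v\}$.

Let $Z$ be a holdout at $s$, and put $F=\bigcup_iZ_i$. By (H1), $x_0\notin F$. If $F$ meets $U$, it has a boundary point in $U$. A point outside $F$ close enough to that boundary point has a nearest point of $F$ that lies in $U$. There, (H2) contradicts the displayed inequality and Lemma 1(i).

Thus $x\notin F$, so $s_i^*(x)\le s<0$ for every $i$. By (8), only action 1 survives at $x$ for small $\varepsilon$. The mirror argument covers action 0. ∎
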